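# Triangle-Wave ReLU Networks with Fast-Decaying Scales Have Benign Loss Landscapes at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Milkert, Hyde and Laine parameterize a deep ReLU network by the peaks of composed triangle functions, so that it keeps exponentially many linear regions during training. We prove that this parameterization can also remove the obstacles to optimization. We allow any input dimension and dense, measure-preserving mixing layers. Inputs are uniform on a cube, the mixing layers and geometric output scales are fixed, and all peaks are trained together. Suppose that the scale ratio times a Lipschitz bound for one layer is below $1/2$. Then, at every depth, a target in the family is the only stationary point of the population square loss. For arbitrary square-integrable labels, every stationary point is optimal up to a factor independent of depth. Projected gradient descent with layerwise step sizes reaches this guarantee from every initialization, at a linear rate independent of depth. The condition on the scales is sharp up to a constant factor: a family with many folds per layer has spurious local minima once the condition is exceeded by such a factor. For the peak-dependent scales of Milkert et al., we prove global convergence to one-dimensional targets in their family when the scales are held constant during backpropagation.

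## 1. Introduction

Depth lets a narrow ReLU network produce exponentially many linear regions (Montúfar et al., 2014; Telgarsky, 2015), but randomly initialized networks produce few (Hanin & Rolnick, 2019). Milkert et al. (2025) respond by changing the parameters. Each layer computes a skewed triangle function, the optimizer moves its peak, and an extra neuron adds up the resulting waves. Every choice of peaks then gives exponentially many regions.

Their experiments suggest a second benefit. Training is most reliable when the waves are added with scales that make the infinite-depth output differentiable. This is surprising, because the hidden layers remain chaotic. An exponentially small change in the first peak changes the last wave completely, and one would expect a landscape full of traps. Their paper leaves the landscape unanalyzed, and it lists multidimensional inputs and dense layers as open directions.

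We show that the traps are absent when the scales decay fast enough, and that the reason carries over to dense multidimensional networks. Our contributions are:

- A global landscape theorem at arbitrary depth. With fixed, fast-decaying scales, a realizable target is the only stationary point. For arbitrary labels, every stationary point is within a depth-independent factor of optimal (Theorem 3.1).
- A training theorem in the same setting. From any initialization, minibatch gradient descent reaches loss $O(\mathrm{OPT})+\varepsilon$ in $O(\log(1/\varepsilon))$ steps, using $O(d\log^2(1/\varepsilon))$ samples at depth $d$ (Theorem 3.2).
- Global convergence for targets in the differentiable family of Milkert et al., using exact gradients that are not propagated through the scales (Theorem 4.1).
- A converse for layers with many folds. A constant factor beyond our condition, small-step gradient descent fails from almost all initializations (Theorem 5.1).

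Throughout, inputs are uniform, only the peaks are trained, and peaks stay a fixed distance from $0$ and $1$. Constants may depend on the input dimension and the type of layer, but not on the depth.

## 2. Related Work

### 2.1 Function Approximation

Sums of composed triangle waves go back to Takagi (1903). Telgarsky (2015) used such waves to separate deep from shallow networks, and Yarotsky (2017) used them to approximate $x^2$ with exponential accuracy. Huang & Zhang (2026) study approximation by composition further. The trainable peaks and the differentiable scaling rule that we analyze are due to Milkert et al. (2025).

### 2.2 Neural Network Optimization

Benign landscapes are known for deep linear networks (Kawaguchi, 2016) and, for minimum-norm minima, tree tensor networks (Furman et al., 2026). Guarantees for deep nonlinear networks usually need large width (Nguyen & Hein, 2017; Allen-Zhu et al., 2019). Narrow ReLU networks can have spurious minima with just one hidden layer (Safran & Shamir, 2018). Positive results concern special shallow models (Brutzkus & Globerson, 2017; Zimmermann et al., 2026). Guarantees of the form $O(\mathrm{OPT})+\varepsilon$ for gradient descent under arbitrary labels are known for a single neuron (Diakonikolas et al., 2022).

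Several works learn deep hierarchical targets. Allen-Zhu & Li (2023) treat quadratic networks of slowly growing depth whose layers contribute with decaying weights. Daniely (2026), Ren, Dandi et al. (2026) and Ren, Wang & Lee (2026) train one layer at a time. Malach & Shalev-Shwartz (2019) argue that coarse structure is needed for gradient methods to learn a fractal. These works do not describe all stationary points of an end-to-end loss. We know of no earlier global landscape theorem for fixed-width ReLU networks of unbounded depth with exponentially many regions.

The link between expansion and rough objectives has been studied by Balduzzi et al. (2017) and Ribeiro et al. (2020). Our proof borrows two classical ideas. One is the reverse-martingale structure of measure-preserving maps (Gordin, 1969). The other is the rearrangement inequality (Hardy et al., 1934), of which Lemma A.5 is a differential form.

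## 3. Network and Training Construction

For $0<\alpha<1$, the triangle function with peak $\alpha$ is

$$T_\alpha(u)=\min\Big\{\frac u\alpha,\ \frac{1-u}{1-\alpha}\Big\},\qquad 0\le u\le 1 .$$

For vectors, it acts coordinatewise with a separate peak in each coordinate. Fix an input dimension $D$, a depth $d$, and $c\in(0,1/2)$. The parameters are $a=(a_1,\dots,a_d)$ in $\mathcal A=[c,1-c]^{D\times d}$.

Before each triangle layer we place a fixed *mixing map* $Q_k:[0,1]^D\to[0,1]^D$. We require that $Q_k$

- preserves the uniform distribution,
- is $K$-Lipschitz in the $\ell^1$ norm, with $K\ge1$, and
- is affine on each cell cut out by at most $p$ hyperplanes.

The identity qualifies. So does $Q(w)=\tau(Jw)$, where $J$ is any nonsingular integer matrix and $\tau(t)=2\operatorname{dist}(t,\mathbb Z)$ acts coordinatewise. This is a dense linear map followed by one ReLU layer. It preserves the uniform distribution because $Jw$ is uniform modulo $\mathbb Z^D$.

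With $W_0=x$ and a scale ratio $\lambda>0$, the network is

$$U_k=Q_k(W_{k-1}),\qquad W_k=T_{a_k}(U_k),\qquad F_a(x)=\sum_{k=1}^d\lambda^{k-1}\,\mathbf 1^{\top}W_k . \tag{1}$$

For $D=1$ and identity mixing, this is the architecture of Milkert et al. with fixed scales. For every $a$, all $2^{Dd}$ patterns of triangle branches occur (Appendix A.1).

Let $(x,y)$ have any joint law with $x$ uniform on $[0,1]^D$ and $\mathbb Ey^2<\infty$. Put

$$L(a)=\mathbb E\,(F_a(x)-y)^2,\qquad \mathrm{OPT}=\min_{\mathcal A}L .$$

The loss is continuously differentiable. We call $a$ *stationary* if $\langle\nabla L(a),a'-a\rangle\ge0$ for all $a'\in\mathcal A$. This includes every critical point and every local minimum on the boundary.

### 3.1 Training Algorithm

All layers are updated simultaneously by

$$a_k\ \leftarrow\ \Pi\Big(a_k-\frac c8\,\lambda^{-2(k-1)}\,\nabla_{a_k}\widehat L(a)\Big). \tag{2}$$

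Here $\Pi$ clips to $[c,1-c]$, and $\widehat L$ is either $L$ or the average loss on a fresh minibatch. We assume exact arithmetic. The Gauss–Newton matrix of (1) is exactly diagonal (Lemma A.2), and the step sizes offset the decay of its entries.

### 3.2 Benign Landscape

Each layer is $(K/c)$-Lipschitz. The quantity that matters is

$$\kappa=\lambda K/c .$$

In both theorems below, $C$ depends only on $D,c,K,p,\lambda$.

**Theorem 3.1.** *Suppose $\kappa<1/2$, and let the depth be arbitrary.*

1. *If $\mathbb E[y\mid x]=F_b(x)$ for some $b\in\mathcal A$, then $b$ is the only stationary point.*
2. *For arbitrary labels, every stationary point satisfies $L(a)\le C\cdot\mathrm{OPT}$.*

**Theorem 3.2.** *Suppose $\kappa<1/2$. For arbitrary labels and every initialization, iteration (2) with exact gradients satisfies*

$$L(a^{(t)})\le C\cdot\mathrm{OPT}+Ce^{-t/C}\qquad\text{for all }t\ge 0 .$$

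*With minibatches of size $N\ge Cd\,t_{\max}/\beta$, the same bound holds for all $t\le t_{\max}$ with probability at least $1-\beta$.*

The mechanism is as follows. A triangle identifies pairs of points. Moving its peak raises the output at one point of each pair and lowers it at the other, with conditional mean zero. Later layers cannot distinguish the two points, so their errors cancel from this gradient.

What remains is a comparison of the target's values at the two points. When $\kappa<1/2$, the output is increasing in each hidden coordinate, and this comparison always has the same sign. Thus the first incorrect layer is pushed toward the target, whatever the later layers are doing. Appendix A gives the proofs.

The accuracy reached here needs depth. Take $D=1$, identity mixing and $\kappa<1/2$, and let $f$ have at most $\frac12(1-c)^{-(d-1)}$ affine pieces. The linear pieces of $W_{d-1}$ have length at most $(1-c)^{d-1}$, so $f$ is affine on a collection of them of total length at least $1/2$. On each, $F_b$ is an affine function plus a triangle of height $\lambda^{d-1}$. Hence $\|F_b-f\|_2\ge\lambda^{d-1}/C$. Polynomial-size networks of bounded depth therefore cannot match the accuracy that (2) attains in $O(d)$ steps.

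## 4. Extension to Differentiable Model Output

Milkert et al. tie the scales to the peaks. With $D=1$ and identity mixing, their concave network is

$$\widetilde F_a=x+\sum_{k=1}^d s_kW_k,\qquad s_1=(1-a_1)a_2,\qquad s_{k+1}=s_k(1-a_{k+1})a_{k+2},$$

where we fix $a_{d+1}=1/2$. Equivalently, $s_k=A_ka_{k+1}$ with $A_1=1-a_1$ and $A_k=A_{k-1}a_k(1-a_k)$.

These scales need not satisfy the hypothesis of Theorem 3.1. However, they still make the output nondecreasing in every hidden wave. Let $\partial_k^\circ$ be the derivative in $a_k$ with the scales held constant. The scales are still recomputed after each step.

**Theorem 4.1.** *For every $c\in(0,1/2)$ there are $\eta,C>0$ such that the following holds at every depth. Let $b\in[c,1-c]^d$ and $\widetilde L(a)=\|\widetilde F_a-\widetilde F_b\|_2^2$. From every initialization in $[c,1-c]^d$, the iteration*

$$a_k\leftarrow\Pi\Big(a_k-\frac{\eta}{2A_k^2}\,\partial_k^\circ\widetilde L(a)\Big)$$

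*converges to $b$, and $\|\widetilde F_{a^{(t)}}-\widetilde F_b\|_\infty\le Ce^{-t/C}$.*

Milkert et al. also backpropagate through the scales. Theorem 4.1 does not cover that version of the update.

## 5. Slowly Decaying Scales

Take $D=1$, $c=1/4$ and $Q_k(w)=\tau(mw)$ for an integer $m\ge 1$. Let the labels be $y=F_b(x)$, where every $b_k=1/2$. The slopes of this target stay bounded as $d\to\infty$ exactly when $\lambda<1/(4m)$. Theorems 3.1 and 3.2 apply when $\lambda<1/(16m)$. On the other side of this range, the landscape changes.

**Theorem 5.1.** *There are absolute constants $C_0,c_0,c_1>0$ with the following property. In the setting above, let $d\ge2$ and $C_0/m\le\lambda\le c_0/\sqrt m$. Put*

$$\mathcal R=\{a\in\mathcal A:\ |a_1-\tfrac12|\ge\tfrac1{4m}\}.$$

*Then $L\ge c_1\lambda^2$ on $\mathcal R$, although $\mathrm{OPT}=0$, and $\mathcal R$ contains at least two local minima of $L$. Projected gradient descent with exact gradients and sufficiently small positive layerwise step sizes never leaves $\mathcal R$.*

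The range of $\lambda$ is nonempty for all large $m$. A uniformly random initialization lies in $\mathcal R$ with probability $1-1/m$. In this family, global convergence is therefore lost within a constant factor of the scale ratio at which the target's slopes become unbounded.

## 6. Concluding Remarks

Exponentially many linear regions and chaotic hidden layers are compatible with a benign loss landscape. In triangle-wave networks with uniform inputs, it suffices that the layers preserve the input distribution and that the output scales decay a little faster than the slopes grow. The differentiable scaling rule of Milkert et al. provides the same monotonicity that drives our proof.

Several questions remain. We do not train the mixing maps or free output scales, and we do not treat general input distributions. Our converse uses many folds per layer, so the exact threshold for single triangles is open. So is the landscape when gradients pass through peak-dependent scales.

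## Impact Statement

This work is theoretical. It may inform the design of small networks that train reliably.

## A. Algorithm and Theory

We write $\|\cdot\|$ for the $L^2$ norm and $|\cdot|$ for the Euclidean norm. In A.1–A.4, constants depend only on $D,c,K,p,\lambda$. The states $U_k,W_k$ always belong to the network with parameters $a$.

### A.1 Orthogonality of the Peak Directions

Let $\dot T_\alpha=\partial_\alpha T_\alpha$. With $w=T_\alpha(u)$, it equals $-w/\alpha$ for $u<\alpha$ and $w/(1-\alpha)$ for $u>\alpha$. In particular $|\dot T_\alpha|\le1/c$.

**Lemma A.1.** *If $U$ is uniform on $[0,1]$, then $T_\alpha(U)$ is uniform and independent of the event $\{U<\alpha\}$. For bounded measurable $\varphi,\psi$,*

$$\mathbb E\big[\varphi(U)\,\psi(T_\alpha U)\,\dot T_\alpha(U)\big]=\int_0^1w\,\psi(w)\big[\varphi(1-(1-\alpha)w)-\varphi(\alpha w)\big]\,dw. \tag{3}$$

*Proof.* Substitute $u=\alpha w$ on the left branch and $u=1-(1-\alpha)w$ on the right. The Jacobians are $\alpha$ and $1-\alpha$. ∎

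It follows that every $U_k$ and $W_k$ is uniform. Given $W_k$, the branches taken by the coordinates of $U_k$ are independent, and their law does not depend on $W_k$. All later states are functions of $W_k$. So all $Dd$ branch choices are independent, and every pattern has positive probability.

Define the *downstream functions* by $f^a_{d+1}=0$ and

$$f_k^a(w)=\mathbf 1^\top w+\lambda f_{k+1}^a\big(T_{a_{k+1}}Q_{k+1}w\big),$$

with the second term omitted for $k=d$. Then $f_k^a$ involves only the peaks after layer $k$, and

$$F_a=\sum_{j<k}\lambda^{j-1}\mathbf 1^\top W_j+\lambda^{k-1}f_k^a(W_k).$$

Put $v_{k,i}=\partial_if_k^a(W_k)\,\dot T_{a_{k,i}}(U_{k,i})$.

**Lemma A.2.** *For every $\lambda>0$, the loss is $C^1$, and*

$$\tfrac12\,\partial L/\partial a_{k,i}=\lambda^{k-1}\,\mathbb E[(F_a-y)v_{k,i}].$$

*Moreover $\mathbb E[v_{k,i}\mid W_k]=0$, and the $v_{k,i}$ are pairwise orthogonal.*

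*Proof.* All states are uniform, so almost every forward pass avoids every breakpoint. For such $x$, the output is smooth near $a$, with derivative $\lambda^{k-1}v_{k,i}$. It is also Lipschitz in $a$, uniformly in $x$. Dominated convergence gives the first claim.

Given $W_k$, the factors $\dot T_{a_{k,i}}(U_{k,i})$ are independent and have mean zero. This proves the conditional mean statement and orthogonality within a layer. For $l>k$, the variable $v_{l,i'}$ is a function of $W_k$, so it is orthogonal to $v_{k,i}$. ∎

From here through A.4, assume $\kappa<1/2$, and put $\sigma=1-\kappa/(1-\kappa)>0$.

**Lemma A.3.** *On every segment parallel to a coordinate axis, the difference quotients of $f_k^a$ lie in $[\sigma,2]$.*

*Proof.* In the $\ell^1$ norm, $\operatorname{Lip}(f_k^a)\le1+\kappa\operatorname{Lip}(f_{k+1}^a)$. Hence $\operatorname{Lip}(f_k^a)\le1/(1-\kappa)$, and $f_k^a(w)-\mathbf 1^\top w$ has Lipschitz constant at most $\kappa/(1-\kappa)<1$. ∎

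Thus $|v_{k,i}|\le2/c$. By Bessel's inequality, every square-integrable $X$ satisfies

$$\sum_{k,i}\big(\mathbb E[Xv_{k,i}]\big)^2\le\frac4{c^2}\|X\|^2. \tag{4}$$

### A.2 Replacing One Layer at a Time

Fix $b\in\mathcal A$ and let $\delta=a-b$. Replace $b_1,b_2,\dots$ by $a_1,a_2,\dots$ in that order. Telescoping gives

$$F_a-F_b=\sum_{j=1}^d\lambda^{j-1}R_j,\qquad R_j=f_j^b(T_{a_j}U_j)-f_j^b(T_{b_j}U_j). \tag{5}$$

Each $R_j$ is a function of $U_j$, and $|R_j|\le C|\delta_j|$. Split it as $R_j=\ell_j+r_j$, where

$$\ell_j=\sum_i\delta_{j,i}\,\partial_if_j^b(W_j)\,\dot T_{a_{j,i}}(U_{j,i}).$$

As in Lemma A.2, $\mathbb E[\ell_j\mid W_j]=0$. So the $\ell_j$ are pairwise orthogonal, and $\ell_j$ is orthogonal to $v_{k,i}$ for $k>j$. Also $|\ell_j|\le C|\delta_j|$.

**Lemma A.4.** *There is $\gamma>0$, independent of $d$, such that $\|r_j\|\le C|\delta_j|^{1+\gamma}$.*

*Proof.* Let $\Lambda=K/c\ge2$ and $t=|\delta_j|_1\le D$. Write $f_j^b=\sum_{n=0}^{d-j}\lambda^n\phi_n$, where $\phi_n(w)$ is the coordinate sum after $n$ further layers with peaks from $b$. The function $\phi_n$ is $\Lambda^n$-Lipschitz in $\ell^1$.

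Put $w=T_{a_j}U_j$ and $w'=T_{b_j}U_j$, so that $|w-w'|_1\le t/c$. Let $z_i=\delta_{j,i}\dot T_{a_{j,i}}(U_{j,i})$. Then $r_j=\sum_n\lambda^n\rho_n$, where

$$\rho_n=\phi_n(w)-\phi_n(w')-\nabla\phi_n(w)\cdot z .$$

Almost surely, $|\rho_n|\le2\Lambda^nt/c$. Consider the following two conditions.

- No $U_{j,i}$ lies between $a_{j,i}$ and $b_{j,i}$. This fails with probability at most $t$. When it holds, $|w-w'-z|_1\le Ct^2$.
- For each $l<n$, the state reached from $w$ after $l$ layers is at $\ell^1$ distance more than $\Lambda^lt/c$ from the hyperplanes of the next mixing map. Each coordinate of its mixed image is at distance more than $K\Lambda^lt/c$ from the corresponding peak.

All the states in the second condition are uniform. The $\ell^1$ neighborhood of radius $s$ of a hyperplane has measure at most $2s$ in the cube. So the second condition fails with probability at most $C\Lambda^nt$. When it holds, $\phi_n$ is affine on the part of the cube within $\ell^1$ distance $t/c$ of $w$.

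Under both conditions, $|\rho_n|\le C\Lambda^nt^2$. Hence, for $0<\gamma\le1/2$,

$$\|\rho_n\|\le C\Lambda^nt\big(t+\min\{1,\Lambda^nt\}^{1/2}\big)\le C\Lambda^nt\,(\Lambda^nt)^\gamma .$$

Choose $\gamma$ with $\kappa\Lambda^\gamma<1$, multiply by $\lambda^n$, and sum over $n$. ∎

### A.3 The Gradient Is Triangular

For two peaks $\alpha>\alpha'$ and $w\in[0,1]$, we have $1-(1-\alpha)w\ge\alpha>\alpha'$. Direct substitution therefore gives

$$T_{\alpha'}(\alpha w)-T_{\alpha'}(1-(1-\alpha)w)=\min\Big\{\frac{(\alpha-\alpha')w}{\alpha'(1-\alpha')},\ \frac{1-w}{1-\alpha'}\Big\}. \tag{6}$$

The reflection $u\mapsto1-u$ handles $\alpha<\alpha'$. In both cases, the left side of (6) has the sign of $\alpha-\alpha'$. Its magnitude is at most $2|\alpha-\alpha'|w/c$, and it is at least $|\alpha-\alpha'|w$ when $w\le1/2$.

**Lemma A.5.** *For all $a,b\in\mathcal A$ there are numbers $\mu_{k,i}\in[\sigma^2/24,\,4/c]$ such that*

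$$\mathbb E[(F_a-F_b)v_{k,i}]=\mu_{k,i}\,\lambda^{k-1}\delta_{k,i}+\sum_{j<k}\lambda^{j-1}\,\mathbb E[r_jv_{k,i}].$$

*Proof.* Use (5). For $j>k$, the term $R_j$ is a function of $W_k$, so it is orthogonal to $v_{k,i}$. For $j<k$, the part $\ell_j$ is orthogonal to $v_{k,i}$, which leaves $r_j$.

For $j=k$, the first term of $R_k$ is a function of $W_k$ and contributes nothing. Condition on all coordinates of $U_k$ except the $i$th, and write $\alpha=a_{k,i}$. Let $\varphi$ be $f_k^b\circ T_{b_k}$ as a function of the $i$th coordinate. Let $\psi$ be $\partial_if_k^a$ as a function of $W_{k,i}$. By (3), the conditional contribution is

$$\int_0^1w\,\psi(w)\big[\varphi(\alpha w)-\varphi(1-(1-\alpha)w)\big]\,dw .$$

By Lemma A.3, $\psi\in[\sigma,2]$. Also, the bracket is the left side of (6), with $\alpha'=b_{k,i}$, times a number in $[\sigma,2]$. The integral therefore has the sign of $\delta_{k,i}$. Its magnitude is at least $\sigma^2|\delta_{k,i}|\int_0^{1/2}w^2\,dw$ and at most $(8/c)|\delta_{k,i}|\int_0^1w^2\,dw$. Average over the other coordinates. ∎

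### A.4 Convergence and Stationary Points

Let $b$ minimize $L$, and put $\epsilon=\sqrt{\mathrm{OPT}}=\|y-F_b\|$. Set $\delta_j=0$ for $j>d$, and define

$$S_k=\Big(\sum_{j\le k}\lambda^{2(j-1)}|\delta_j|^2\Big)^{1/2},\qquad Z_k=\sum_{j\le k}\lambda^{j-1}|\delta_j|^{1+\gamma}.$$

Before clipping, a step of (2) subtracts

$$\tfrac c4\,\lambda^{-(k-1)}\big(\mathbb E[(F_a-y)v_{k,i}]+\zeta_{k,i}\big)$$

from $a_{k,i}$. Here $\zeta$ is the sampling error, which is zero for exact gradients. Clipping does not increase $|\delta_{k,i}|$.

Put $q=c\sigma^2/192$. Lemma A.5 gives $0\le1-\frac c4\mu_{k,i}\le1-2q$. Apply (4) to $y-F_b$ and to each $r_j$, and then use Lemma A.4 and the triangle inequality. The value of $S_k$ after the step satisfies

$$S_k^+\le(1-2q)S_k+C_1\big(\epsilon+|\zeta|+Z_{k-1}\big). \tag{7}$$

Call $a$ *$k$-aligned* if $S_k\le\theta\lambda^k$, where $\theta\in(0,1]$ is a constant chosen next. Every point is $0$-aligned. At a $k$-aligned point, $|\delta_j|\le\theta\lambda^{k-j+1}$ for $j\le k$, so

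$$Z_k\le S_k\sum_{j\le k}(\theta\lambda^{k-j+1})^\gamma\le C\theta^\gamma S_k .$$

Fix $\theta$ so small that this implies $C_1Z_k\le qS_k$.

**Lemma A.6.** *There are constants $C_2$ and $n_0$ such that the following holds for every $k\ge0$.*

1. *If $a$ is $k$-aligned, then $\|F_a-F_b\|\le C_2\lambda^k$.*
2. *Steps with $C_1(\epsilon+|\zeta|)\le\frac q2\theta\lambda^{k+1}$ preserve $k$-alignment. After $n_0$ such steps, a $k$-aligned point is $(k+1)$-aligned.*

*Proof.* In (5), the orthogonal terms $\lambda^{j-1}\ell_j$ with $j\le k$ have total norm at most $CS_k$. The corresponding remainders contribute at most $CZ_k$. The terms with $j>k$ contribute at most $C\lambda^k$. This proves the first claim.

At a $k$-aligned point, (7) gives, for both $l=k$ and $l=k+1$,

$$S_l^+\le(1-q)S_l+\tfrac q2\theta\lambda^{k+1}.$$

Taking $l=k$ shows that alignment persists. Initially $S_{k+1}\le(1+\sqrt D)\lambda^k$. After $n$ steps, therefore,

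$$S_{k+1}\le(1-q)^n(1+\sqrt D)\lambda^k+\tfrac12\theta\lambda^{k+1}.$$

Choose $n_0$ with $(1-q)^{n_0}(1+\sqrt D)\le\theta\lambda/2$. ∎

**Proof of Theorem 3.2.** Let $k_*$ be the largest $k\ge0$ with $C_1\epsilon\le\frac q4\theta\lambda^{k+1}$, taking $k_*=\infty$ if $\epsilon=0$. If there is no such $k$, then $\epsilon$ is bounded below by a constant, and the theorem follows from $\|F_a-F_b\|\le C_2$.

Otherwise, let $k(t)=\min\{k_*,\lfloor t/n_0\rfloor\}$. By Lemma A.6, $a^{(t)}$ is $k(t)$-aligned as long as the step taken at each earlier time $s$ satisfies

$$C_1|\zeta|\le\tfrac q4\theta\lambda^{k(s)+1}. \tag{8}$$

Maximality of $k_*$ gives $\lambda^{k_*}\le C\epsilon$. Hence

$$\sqrt{L(a^{(t)})}\le\epsilon+C_2\lambda^{k(t)}\le C\epsilon+C_2\lambda^{\lfloor t/n_0\rfloor}.$$

This proves the theorem for exact gradients.

For minibatches, condition on the past and suppose that $a^{(s)}$ is $k(s)$-aligned. Since $|v_{k,i}|\le2/c$ and $\epsilon\le C\lambda^{k(s)}$,

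$$\mathbb E|\zeta|^2\le\frac{4Dd}{c^2N}\,L(a^{(s)})\le\frac{Cd}N\lambda^{2k(s)}.$$

By Markov's inequality, (8) fails at this step with probability at most $Cd/N$. A union bound over $t_{\max}$ steps completes the proof. ∎

**Proof of Theorem 3.1.** A stationary point is a fixed point of (2) with exact gradients. Letting $t\to\infty$ in Theorem 3.2 proves part 2.

For part 1, replace $y$ by $\mathbb E[y\mid x]=F_b(x)$. This changes $L$ only by a constant and makes $\epsilon=0$. A fixed point is then $k$-aligned for every $k$. Thus $S_d\le\theta\lambda^k$ for all $k\ge d$, which forces $a=b$. ∎

### A.5 Differentiable Scales

Here constants depend only on $c$. Define $h_d^a(w)=w/2$ and

$$h_{k-1}^a(w)=a_kw+a_k(1-a_k)\,h_k^a(T_{a_k}w).$$

Then $\widetilde F_a=x+\sum_{j<k}s_jW_j+A_kh_k^a(W_k)$.

**Lemma A.7.** *We have $0\le(h_k^a)'\le1$ on $[0,1]$, and $(h_k^a)'\ge c$ on $[0,c]$.*

*Proof.* Both statements hold for $k=d$. The slope of $h_{k-1}^a$ is $a_k+(1-a_k)(h_k^a)'$ to the left of $a_k$, and $a_k(1-(h_k^a)')$ to the right. Induct downward. ∎

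**Proof of Theorem 4.1.** Put $\widetilde v_k=(h_k^a)'(W_k)\dot T_{a_k}(W_{k-1})$. Then $\mathbb E[\widetilde v_k\mid W_k]=0$, and before clipping the update subtracts $\eta G_k$, where

$$G_k=A_k^{-1}\,\mathbb E[(\widetilde F_a-\widetilde F_b)\widetilde v_k].$$

Set $A_0=1$, $\omega_1(\alpha)=1-\alpha$, and $\omega_j(\alpha)=\alpha(1-\alpha)$ for $j\ge2$. Replacing the peaks in order gives

$$\widetilde F_a-\widetilde F_b=\sum_jA_{j-1}\widetilde R_j(W_{j-1}),$$

$$\widetilde R_j(u)=\mathbf 1_{j\ge2}\,\delta_ju+\omega_j(a_j)h_j^b(T_{a_j}u)-\omega_j(b_j)h_j^b(T_{b_j}u).$$

By Lemma A.7, $|\widetilde R_j|\le C|\delta_j|$. Terms with $j>k$ are orthogonal to $\widetilde v_k$. By (3), $\mathbb E[\widetilde R_k(W_{k-1})\widetilde v_k]$ equals

$$\int_0^1w\,(h_k^a)'(w)\Big[\mathbf 1_{k\ge2}\,\delta_k(1-w)+\omega_k(b_k)\big\{h_k^b(T_{b_k}(a_kw))-h_k^b(T_{b_k}(1-(1-a_k)w))\big\}\Big]dw .$$

By (6) and Lemma A.7, neither term in the bracket has sign opposite to $\delta_k$. For $w\le c^2$, both arguments of $h_k^b$ lie in $[0,c]$, so the braces have magnitude at least $c|\delta_k|w$. The integral is therefore $\delta_k$ times a number bounded above and below by positive constants.

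Since $1\le A_{k-1}/A_k\le2/c$, there are constants $0<\mu_-\le\mu_+$ and numbers $\mu_k\in[\mu_-,\mu_+]$ with

$$|G_k-\mu_k\delta_k|\le C_3\sum_{j<k}(2/c)^{k-j}|\delta_j| .$$

Take $\eta=1/\mu_+$. Choose $\varrho\in(0,c/4]$ so small that $C_3\sum_{n\ge1}(2\varrho/c)^n\le\mu_-/2$, and let $V=\sum_k\varrho^k|\delta_k|\le1$. Each step gives

$$V^+\le(1-\eta\mu_-/2)\,V ,$$

so $a^{(t)}\to b$. Finally, define $\gamma'\in(0,1)$ by $\varrho^{-\gamma'}=2$. Using $A_{j-1}\le16\cdot4^{-j}$ and $|\delta_j|\le\min\{1,\varrho^{-j}V\}$, we get

$$\|\widetilde F_a-\widetilde F_b\|_\infty\le C\sum_j4^{-j}(\varrho^{-j}V)^{\gamma'}\le CV^{\gamma'} .\qquad∎$$

### A.6 Spurious Minima

We work in the setting of Section 5, and all constants are absolute. The hypothesis $C_0/m\le\lambda\le c_0/\sqrt m$ makes $1/m$, $\lambda$, $\lambda^2m$ and $1/(\lambda m)$ as small as we wish, once $C_0$ is large and $c_0$ is small.

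The loss is invariant under $a_1\mapsto1-a_1$, by the reflection $U_1\mapsto1-U_1$. So write $a_1=(1+\xi)/2$ with $0<\xi\le1/2$.

Expand $f_1^a=\sum_{n=0}^{d-1}\lambda^ng_n$ and $f_1^b=\sum_{n=0}^{d-1}\lambda^ng_n^*$, where $g_0(w)=g_0^*(w)=w$. For $n\ge1$, these functions take values in $[0,1]$, are $(8m)^n$-Lipschitz, and extend to even $(1/m)$-periodic functions. In particular,

$$g_1(w)=T_{a_2}(\tau(mw)),\qquad g_1^*(w)=\tau(2mw).$$

The difference between the target's values at the two preimages of $w$ under $T_{a_1}$ is

$$\Delta(w)=f_1^b(T_{1/2}(a_1w))-f_1^b(T_{1/2}(1-(1-a_1)w))=\sum_n\lambda^n\Delta_n(w),$$

where

$$\Delta_0(w)=\min\{2\xi w,\,2-2w\},\qquad \Delta_n(w)=g_n^*((1+\xi)w)-g_n^*((1-\xi)w)\quad(n\ge1).$$

Put $\chi(z,s)=\tau(z+s)-\tau(z-s)$, so that $\Delta_1(w)=\chi(2mw,2m\xi w)$. The function $\chi$ is odd and $1$-periodic in each variable, and it is positive on $(0,1/2)^2$.

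**Lemma A.8.** *If $\xi=1/(2m)$, then $\partial L/\partial a_1<0$ for every choice of $a_2,\dots,a_d$.*

*Proof.* By Lemma A.2 and (3),

$$\tfrac12\,\frac{\partial L}{\partial a_1}=\sum_{l,n}\lambda^{l+n}I_{l,n},\qquad I_{l,n}=\int_0^1w\,g_l'(w)\Delta_n(w)\,dw .$$

The function $w\Delta_0(w)$ vanishes at both endpoints and has variation $O(1/m)$. Integration by parts gives $I_{l,0}=O(1/m)$. For $n\ge1$, the function $g_n^*$ minus its mean has a primitive of size $O(1/m)$, so $I_{0,n}=O(1/m)$.

For $l,n\ge1$, a direct bound gives $|I_{l,n}|\le(8m)^l$, and integration by parts gives $|I_{l,n}|\le C(8m)^n$. Summing the smaller of these bounds, we obtain

$$\tfrac12\,\frac{\partial L}{\partial a_1}=\lambda^2I_{1,1}+O\big(1/m+\lambda^3m+\lambda^4m^2\big). \tag{9}$$

Let $\Psi=T_{a_2}\circ\tau$. Then $I_{1,1}=m\int_0^1w\,\Psi'(mw)\,\chi(2mw,w)\,dw$. The function $s\,\Psi'(z)\chi(2z,s)$ is $1$-periodic in $z$ and uniformly Lipschitz in $s\in[0,1]$. Freezing $s$ on each of the $m$ periods gives

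$$I_{1,1}=m\int_0^1s\,\Gamma(s)\,ds+O(1),\qquad \Gamma(s)=\int_0^1\Psi'(z)\chi(2z,s)\,dz .$$

Both $\Psi'$ and $\chi(\cdot,s)$ are odd and periodic. Therefore

$$\Gamma(s)=2\int_0^1T_{a_2}'(z)\chi(z,s)\,dz=\frac2{a_2(1-a_2)}\int_0^{\min\{a_2,1-a_2\}}\chi(z,s)\,dz .$$

For $0<s<1/2$, this is at least $8\int_0^{1/4}\chi(z,s)\,dz>0$. Since $\Gamma(1-s)=-\Gamma(s)$,

$$\int_0^1s\,\Gamma(s)\,ds=-\int_0^{1/2}(1-2s)\Gamma(s)\,ds\le-c_*$$

for an absolute constant $c_*>0$. By (9),

$$\tfrac12\,\frac{\partial L}{\partial a_1}\le\lambda^2m\Big(-c_*+O\big(1/m+(\lambda m)^{-2}+\lambda+\lambda^2m\big)\Big)<0 .\qquad∎$$

**Lemma A.9.** *If $\xi\ge1/(2m)$, then $L\ge c_1\lambda^2$.*

*Proof.* The output $F_a$ is a function of $W_1$. Hence

$$L\ge\mathbb E\operatorname{Var}(F_b\mid W_1)=a_1(1-a_1)\int_0^1\Delta(w)^2\,dw .$$

Also $\Delta\ge\Delta_0+\lambda\Delta_1-2\lambda^2$, with $\Delta_0\ge0$ and $|\Delta_1|\le1$.

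If $\xi\ge6\lambda$, then $\Delta_0\ge3\lambda$ on $[1/4,1/2]$, and so $\Delta\ge\lambda$ there.

Otherwise $\xi<6\lambda\le1/16$. We have $\Delta_1(w)\ge1/2$ whenever $2m\xi w$ and $2mw$ both lie in $[3/16,5/16]+\mathbb Z$. Since $2m\xi\ge1$, the first condition holds on complete intervals of total length at least $1/16$. On each of these, $2mw$ runs through at least two periods, so the second condition holds on at least $1/16$ of the interval. Thus $\Delta\ge\lambda/4$ on a set of measure at least $1/256$. ∎

**Proof of Theorem 5.1.** Lemma A.9 and symmetry give the lower bound on $\mathcal R$.

Minimize $L$ over the compact set $\{a\in\mathcal A:a_1\ge\frac12+\frac1{4m}\}$. By Lemma A.8, a minimizer cannot lie on the face $a_1=\frac12+\frac1{4m}$. It is therefore a local minimum of $L$ on $\mathcal A$. Its reflection is a second one.

By continuity and compactness, $\partial L/\partial a_1<0$ on a slab of positive thickness around that face, and the gradient is bounded on $\mathcal A$. Take the step size small enough that each step changes $a_1$ by less than the distance from the face to the edge of the slab. An iterate in the slab then moves away from $1/2$, and an iterate beyond the slab cannot cross the face. The other component of $\mathcal R$ is symmetric. ∎
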